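# Three Responders without a Global Clock: Timed Coordination in Directed Real-Time Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents share a clock and know bounds on message delays, tightly timed coordination is governed by a finite communication pattern, the broom of Ben-Zvi and Moses. We show that, once the shared clock is removed, no finite checkable pattern characterizes solvability. In our setting time is real, protocols are deterministic, and each agent has a drift-free stopwatch. Channels are one-way and have rational lower and upper delay bounds, which may coincide. We prove that it is undecidable whether three designated agents can respond to a trigger within one time unit of each other. This holds on one fixed acyclic graph, with the delay bounds as the only input. For two responders the problem is in polynomial time, and for any number the optimal tolerance can be approximated to any accuracy. Undecidability extends to two-way networks if the responses have a deadline. Finally, the depth of nested knowledge that can hold while approximate common knowledge cannot be guaranteed has no computable bound.

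## 1 Introduction

Ben-Zvi and Moses [2] link a coordination task, a state of knowledge and a pattern of communication. The task is *tightly timed response*: after a spontaneous trigger, several agents must act at prescribed offsets from one another. It requires common knowledge among the agent-time nodes at which they act. That in turn requires a *broom*, a single informed node whose messages are certain to reach every responder in time. An infinite hierarchy of knowledge is thereby replaced with a finite picture.

Their analysis assumes a global clock. In practice, shared time has to be built from the same delay bounds that are used for coordination, and exact timing must give way to a tolerance $\varepsilon$ [9]. What takes the place of the broom then? The epistemic half of the answer is known [7, 9]. Finite structural answers are known for two parties [6, 13], and for networks in which all observations can be pooled [1, 8]. The general question already arises in the following form.

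*A sensor detects a fault, and word travels through relays to three circuit breakers. Every device has a perfect stopwatch, and the delay of every link lies in a known interval. The breakers may take as long as they like, but must open within a millisecond of each other. Can this be arranged?*

We prove that no algorithm answers this question. Distributed synthesis is known to be undecidable when the input includes a logical specification that can describe a computation [14]. Here the specification and the graph are both fixed, and the input is a list of intervals.

Our results are the following.

- **Three responders.** On a fixed acyclic graph with three responders, solvability is undecidable (Theorem 3). The solvable instances are not even recursively enumerable. Hence solvability is not equivalent to the existence of any finite, mechanically checkable pattern.
- **Sharpness.** With two responders, solvability is decided by one linear program (Theorem 1). With any number, the optimal tolerance is a computable real (Theorem 2). Thus the number three cannot be lowered, and the exact threshold cannot be replaced by a gap.
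- **Two-way networks.** If responses have a deadline, undecidability holds with symmetric two-way channels (Theorem 4).
- **Nested knowledge.** With a global clock, nesting to an explicit finite depth forces a broom. In our model, no computable depth ensures that the whole hierarchy can be attained (Theorem 5).

The negative results use real-valued time, drift-free stopwatches, and some channels whose delay is known exactly.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 expresses solvability through chains of indistinguishable runs. Section 5 introduces a device for designing networks, which Section 6 uses to make such chains compute. Section 7 treats deadlines and nested knowledge, and Section 8 concludes. All proofs are in the Appendix.

## 2 The Stopwatch Model

A *network* is a finite directed graph of agents and channels. It has a *source* $s$, from which all agents are reachable, and a nonempty set $I$ of *responders*. The network is known to all agents.

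- **Channels.** Each channel $e$ has rational bounds $0<L_e\le U_e$. The environment gives each message on $e$ an arbitrary real delay in $[L_e,U_e]$. The *width* of $e$ is $w_e=U_e-L_e$. A channel of width $0$ is *exact*.
- **Trigger.** An external input, the *trigger*, may occur once at $s$. An agent is dormant until it first receives the trigger or a message. In a triggered run we measure time from the trigger. Agents have no access to this time.
- **Local states.** On waking, an agent starts a stopwatch that runs at the rate of real time. Its local state consists of the current reading and everything it has received, with the readings at receipt.
- **Protocols.** An agent's actions are an arbitrary deterministic function of its local state. Messages have arbitrary content, and finitely many are sent in finite time.

**Definition 1 (Tightly timed response with tolerance).** Let $\varepsilon\ge0$, and let $\delta_X$, for $X\in I$, be offsets. A protocol solves $\varepsilon$-TTR if

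1. each responder responds once in every triggered run, and never in any other run; and
2. the response times satisfy $|(t_X-\delta_X)-(t_Y-\delta_Y)|\le\varepsilon$ for all $X,Y\in I$.

For $\varepsilon=0$ this is the task of [2]. The offsets do not affect solvability. They are introduced by having $X$ wait an extra $\delta_X-\min_Y\delta_Y$, and removed by having it wait $\max_Y\delta_Y-\delta_X$. We therefore take all offsets to be $0$. The *precision* $\varepsilon^*$ of a network is the infimum of the solvable tolerances.

An agent *knows* $\varphi$ at a point $(r,t)$ of a run if $\varphi$ holds at every point $(r',t')$ of the same protocol at which the agent has the same local state. As there is no global clock, we index agent-time nodes by relative time. The formula $K_{\langle X,+\varepsilon\rangle}\varphi$ holds at $(r,t)$ if $X$ knows $\varphi$ at $(r,t+\varepsilon)$. We put
$$E^\varepsilon\varphi=\bigwedge_{X\in I}K_{\langle X,+\varepsilon\rangle}\varphi .$$
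The proposition $\mathsf{occurred}$ says that the trigger has already occurred.

## 3 Previous Findings

With a global clock and discrete rounds, nested knowledge of the trigger requires a centipede, and common knowledge requires a broom [2, 3]. The second fact follows from the first by a pigeonhole argument. For $k$ nodes lying at most $d$ rounds after the trigger, nesting to depth $k(d+1)$ already forces a broom [2, proof of Theorem 7]. Solvability itself is immediate in that model, since the source can announce a sufficiently late time.

Halpern and Moses [9] related approximate simultaneity to $\varepsilon$-common knowledge. Gonczarowski and Moses [7] characterized solvability under general timing constraints by the attainment of timely common knowledge. These are fixed-point characterizations, and they do not supply a decision procedure. Dan, Manohar and Moses [6] identified the patterns, called zigzags, that govern two-party timed precedence when there are no clocks at all. Related analyses of time bounds appear in [12, 13].

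In clock synchronization, the shifting argument used below is due to Lundelius and Lynch [11]. Halpern, Megiddo and Munshi [8] determined the optimal precision of two-way networks with drift-free clocks by linear programming. Attiya, Herzberg and Rajsbaum [1] computed optimal corrections from the pooled views of all processors. Our Lemma 1 adapts these arguments to responders that see different parts of the network, and Theorem 1 is in the same tradition.

Lemma 3 uses a standard encoding of Post's correspondence problem by matrices; see Blondel and Canterini [4], and Rote [15] for its history and for versions with fixed matrices. The joint spectral radius is an earlier example of an approximable quantity with an undecidable threshold problem [5]. Our contribution is to simulate such matrix products with delay intervals and three responders.

## 4 Chains and Solvability

A *delay vector* is a point $d\in\prod_e[L_e,U_e]$. An *ancestor* of $X$ is an agent with a directed path to $X$, including $X$ itself. Let $\mathcal E_X$ be the set of channels entering ancestors of $X$.

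**Definition 2 (Move and chain).** A pair of delay vectors $d\to d'$ is an *$X$-move* if there are numbers $\lambda_i$, one for each ancestor $i$ of $X$, such that $\lambda_s=0$ and
$$d'_e-d_e=\lambda_j-\lambda_i\qquad\text{for all } e=(i,j)\in\mathcal E_X .$$
These numbers are unique, and $\lambda_X$ is the *gain* of the move. A *chain* of length $m$ is a sequence $d^0\to\cdots\to d^m$ of moves, each labelled with its responder. It is *closed* if $m\ge1$ and $d^m=d^0$. Its *surplus* is its total gain minus $\varepsilon m$.

An $X$-move postpones everything that $X$ does by its gain, without $X$ noticing. Each passage from one responder to the next can absorb at most $\varepsilon$ of this postponement.

To solve the task, it suffices to measure one message on each channel. In the *probe protocol*, the source sends a probe on every outgoing channel when triggered. Every other agent does so on receiving its first probe. When a probe arrives, the receiver makes a *record* of the channel and of the time elapsed since it sent its own probes. Each agent forwards each new record at once on all outgoing channels. Let $T$ be a time by which, in every triggered run, each responder $X$ holds the records of all channels in $\mathcal E_X$.

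**Lemma 1.**

(a) *If some closed chain has positive surplus, then $\varepsilon$-TTR is unsolvable.*

(b) *If every chain has surplus at most $S$, then $\varepsilon$-TTR is solvable with all responses made by time $T+\varepsilon+S$.*

Let $Z_X$ be the linear space of vectors $\Delta$ that vanish on exact channels and satisfy the condition that Definition 2 imposes on $d'-d$. The gain is a linear functional $g_X$ on $Z_X$.

**Theorem 1.** *Let $I=\{A,B\}$. Then $\varepsilon$-TTR is solvable if and only if*
$$2\varepsilon\ \ge\ \max\{\,g_A(\Delta)-g_B(\Delta)\ :\ \Delta\in Z_A\cap Z_B,\ |\Delta_e|\le w_e\text{ for all }e\,\}.$$
*For rational $\varepsilon$, this is decidable in polynomial time.*

**Theorem 2.** *For any number of responders, $\varepsilon^*$ is the supremum of the mean gain per move over all closed chains. It can be computed to any prescribed positive additive accuracy.*

So for two responders, closed chains of length two decide solvability. For three, we will see that no computable length suffices.

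## 5 Networks and Diagrams

From now on $I=\{A,B,C\}$ and $\varepsilon=1$. The following device lets us prescribe each responder's moves separately.

**Definition 3 (Diagram system).** A diagram system has a finite set $V$ of variables. Each variable $v$ takes values in $[0,w_v]$, where the rational number $w_v$ is its *range*. Each responder $X$ has a *diagram* $D_X$, which is a directed multigraph with edge set $V$ and no isolated vertices. It has two distinguished vertices in the same weak component, the *ground* $o$ and the *anchor* $a_X$.

An *$X$-move* assigns a real potential $\lambda(q)$ to each vertex $q$ of $D_X$, with $\lambda(o)=0$. It changes each variable by the potential of its head minus that of its tail. All variables must stay in range. The gain is $\lambda(a_X)$. Chains and surplus are defined as before.

A variable is *held* in $D_X$ if it is a loop forming a component by itself, so that $X$-moves leave it unchanged. It is *free* if it is a non-loop edge forming a component by itself, with neither distinguished vertex as an endpoint. Then $X$-moves can set it arbitrarily. We require every variable to be held or free in at least one diagram.

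Fix rationals $\Lambda>0$ and $\Omega\ge12\sum_v w_v$. The *network of the system* has five levels:

- level 0 is the source;
- levels 1 and 2 contain agents $v^-$ and $v^+$, respectively, for each variable $v$;
- level 3 contains a *meter* $(X,q)$ for each vertex $q$ of each diagram $D_X$;
- level 4 contains the three responders.

A channel from level $i$ to level $j$ has lower bound $(j-i)\Lambda$. The channels are as follows.

| Channel | Width |
|---|---|
| $s\to v^-$ | $\Omega$ |
| $v^-\to v^+$ | $w_v$ |
| $v^-\to(X,\text{tail of }v\text{ in }D_X)$ | $0$ |
| $v^+\to(X,\text{head of }v\text{ in }D_X)$ | $0$ |
| $s\to(X,o)$ | $0$ |
| $(X,a_X)\to X$ | $0$ |
| $(X,q)\to X$, for $q\ne a_X$ | $\Omega$ |

Call a closed chain *regular* if, read cyclically, no responder moves twice in succession and every five consecutive moves involve all three responders.

**Lemma 2.**

(a) *Every chain of the network yields a chain of the diagram system with the same length and gains.*

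(b) *Every regular closed chain of the diagram system yields a closed chain of the network with the same length and gains.*

## 6 Three Responders and Undecidability

**Theorem 3.** *There is a fixed directed acyclic graph, with a source and three responders, for which the following is undecidable in the model of Section 2: given rational bounds $0<L_e\le U_e$, is $1$-TTR solvable? The solvable instances are not recursively enumerable, and deciding whether $\varepsilon^*\le1$ is $\Pi^0_1$-complete.*

We reduce from Post's correspondence problem in the following form. There is a fixed list of pairs of words $(u_1,u'_1),\dots,(u_k,u'_k)$, called *tiles*, for which it is $\Sigma^0_1$-complete to decide whether an input pair $(u_0,u'_0)$ has a *match*
$$u_0u_{i_1}\cdots u_{i_m}=u'_0u'_{i_1}\cdots u'_{i_m},\qquad i_1,\dots,i_m\in\{1,\dots,k\}.$$
This is the textbook reduction to the modified correspondence problem [10, Section 8.5], applied to a universal machine; see also [15, Section 2.10].

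Below, $\|\cdot\|$ is the maximum norm and $\operatorname{out}(p)$ is the first coordinate of $p$. An *orbit* of maps $F_0,F_1,F_2$ is a finite sequence that starts at $0$ and applies one of the maps at each step.

**Lemma 3.** *From $(u_0,u_0')$ one can compute rational affine maps $F_0,F_1,F_2$ on $\mathbb R^n$ with the following properties. The dimension and the linear parts do not depend on the input. The linear parts have operator norm at most $1/2$, and the constant terms have norm at most $1/24$. Moreover:*

(a) *If an orbit reaches a point with positive output within $m$ steps, there is a match with at most $m$ tiles.*

(b) *If there is a match, some orbit returns to $0$ with all outputs nonnegative and at least one positive. It consists of blocks of three steps, each applying $F_0$ or $F_1$ and then $F_2$ twice.*

We want a chain to follow an orbit and collect its outputs as surplus. There are two difficulties. First, once the order of the responders is fixed, the chains form a convex set. Every discrete choice must therefore be encoded in that order. Second, a chain may give up some gain in order to deviate from the orbit, and this must never be profitable.

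A *round* is the possibly empty sequence of moves strictly between two consecutive $A$-moves. Its *shape* $\sigma=(\sigma_B,\sigma_C)$ counts its $B$-moves and its $C$-moves. Four shapes serve as instructions. They are the corners of a square, so none is a convex combination of the others.

| Shape | Phase | Map | Intended round |
|---|---|---|---|
| $(1,1)$ | $0$ | $F_0$ | $BC$ |
| $(2,2)$ | $0$ | $F_1$ | $BCBC$ |
| $(2,1)$ | $1$ | $F_2$ | $BCB$ |
| $(1,2)$ | $2$ | $F_2$ | $CBC$ |

Data passes between rounds through three *banks*, indexed modulo $3$. Each consists of $2n$ *registers*, which are variables of range $1$. Write $\xi_j^+,\xi_j^-\in\mathbb R^n$ for the changes of bank $j$ during a round. For a shape $\sigma$ with phase $i$ and map $F$, we want to enforce the coordinatewise inequalities
$$\xi_{i+1}^\pm\ge\tfrac12\mp p,\qquad \xi_{i-1}^\pm\ge\tfrac12\pm F(p),\qquad \|p\|\le\tfrac1{12},\qquad \zeta\le\operatorname{out}(p).\tag{$Q_\sigma$}$$
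Here $p\in\mathbb R^n$ is the current point and $\zeta$ is a reward. A register cannot rise by more than $1$, so an adjacent round of phase $i+1$ is forced to use the point $F(p)$.

We combine the four instructions into one linear system $\mathcal S$. Its unknowns are $\alpha$, $\beta$, $\zeta$, and the coordinates of $1+p$ and of each $1+\xi_j^\pm$. All are intended to lie in $[0,2]$, and $(\alpha,\beta)$ is intended to be the shape. Let $\operatorname{dist}_\sigma(\alpha,\beta)$ be the affine function that equals $|\alpha-\sigma_B|+|\beta-\sigma_C|$ on $[1,2]^2$. The system consists of:

1. The inequalities $1\le\alpha\le2$ and $1\le\beta\le2$.
2. Every scalar inequality of every $(Q_\sigma)$, scaled to have integer coefficients and then relaxed by $H\operatorname{dist}_\sigma(\alpha,\beta)$. The integer $H$ is so large that, for every input, relaxing these inequalities by $H$ makes them true whenever all unknowns lie in $[0,2]$.
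3. The inequality $Nz-\zeta\le0$, where $z$ is one more unknown and $N$ is a positive integer chosen below.

Write each inequality as $\sum_y\kappa_y\,y\le\kappa_0$. Only the constants $\kappa_0$ depend on the input, and they are uniformly bounded. Put $\bar z=1/N$, and $\bar y=2$ for every other unknown $y$.

For each inequality, create $|\kappa_y|$ *term* variables of range $\bar y$ for each $y$, and one *slack* variable of range
$$J+\kappa_0-\sum_{y:\ \kappa_y>0}\kappa_y\bar y .\tag{1}$$
Here $J\ge2$ is an integer that makes all these ranges positive. Since $N\bar z=1$, we can choose $J$ independently of both $N$ and the input.

The diagram $D_B$ has a vertex for each unknown and two vertices $b_1,b_2$. Its anchor is $a_B=\alpha$. The diagrams $D_A$ and $D_C$ have additional vertices $h$ and $c$, respectively. The table lists all variables and their positions.

| Variables | Range | In $D_A$ | In $D_B$ | In $D_C$ |
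|---|---|---|---|---|
| $B$-gauge | $1$ | free | $o\to\alpha$ | free |
| $C$-gauge | $1$ | free | free | $o\to a_C$ |
| two $B$-drivers | $1$ | each $h\to o$ | $o\to b_1$ and $b_1\to b_2$ | held |
| $J$ $C$-drivers | $1$ | each $h\to o$ | held | a path from $o$ to $c$ |
| purse | $1/N$ | $a_A\to h$ | $o\to z$ | held |
| register with unknown $y=1+\xi$ | $1$ | held | $b_1\to y$ | held |
| first counter | $2$ | free | $\beta\to b_2$ | $o\to a_C$ |
| second counter | $J$ | free | $o\to\beta$ | $a_C\to c$ |
| term for $y$, if $\kappa_y>0$ | $\bar y$ | free | $o\to y$ | see below |
| term for $y$, if $\kappa_y<0$ | $2$ | free | $y\to b_2$ | see below |
| slack | (1) | free | held | see below |

In $D_C$, the terms and the slack of each inequality form their own directed path from $o$ to $c$. All these paths, and the driver path, have new interior vertices.

Informally, $B$ proposes values for the unknowns and $C$ checks the inequalities. Then $A$ clears the workspace and collects the purse. The drivers supply constants, and the counters make $\beta$ count the $C$-moves.

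The *loss* of a $B$- or $C$-move is $1$ minus its gain. The loss of an $A$-move is $1-\lambda(h)$. The gauges and drivers make all losses nonnegative. The loss of a round is the total loss of its moves and of the two $A$-moves around it.

**Lemma 4.** *There is a positive integer $\Gamma$, independent of $N$ and of the input, with the following property. Suppose a round has loss $\ell$ and $\eta:=\Gamma\ell\le1/25$. Then its shape $\sigma$ lies in $\{1,2\}^2$. Furthermore, for some $p$, every inequality of $(Q_\sigma)$ holds up to error $\eta$, where $\xi$ denotes the actual changes of the registers and $\zeta$ is $N$ times the change of the purse.*

We now fix $N=150\Gamma$. This makes the rewards too small to pay for any deviation.

**Lemma 5.** *If there is no match with at most $m$ tiles, every chain of the diagram system of length at most $m$ has surplus at most $1$.*

**Lemma 6.** *If there is a match, the diagram system has a regular closed chain of positive surplus.*

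Together with Lemmas 1 and 2, these show that $1$-TTR is solvable exactly when there is no match.

## 7 Deadlines and Nested Knowledge

In a two-way network the responders can eventually pool their observations, and the precision can be computed exactly [8]. A deadline removes this option.

**Theorem 4.** *There are a fixed undirected graph, with a source and three responders, and a fixed deadline $D$, for which the following is undecidable. Given rational bounds $0<L_e\le U_e$ that apply to both directions of each edge, can $1$-TTR be solved with all responses made within time $D$ of the trigger?*

The last theorem shows that the pigeonhole argument behind the broom has no counterpart in our model. In the networks of Theorem 3, the time $T$ of the probe protocol can be taken to be a fixed constant.

**Theorem 5.** *For every computable $f:\mathbb N\to\mathbb N$, some network constructed for Theorem 3, of description length $b$, has both of the following properties.*

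1. *Under the probe protocol, $(E^1)^m\,\mathsf{occurred}$ holds at time $T+1$ of every triggered run, for all $m\le f(b)$.*
2. *Every protocol has a triggered run in which there is no time at which $(E^1)^m\,\mathsf{occurred}$ holds for all $m$.*

## 8 Conclusions

Without a global clock, the correspondence between timed coordination and knowledge survives, but in general it cannot be completed by a finite communication pattern. In the model studied here, the failure begins exactly at three responders. It concerns exact thresholds, since the precision can always be approximated.

Several questions remain. Our networks contain exact channels, and we have not settled the case in which every width is positive. The proof also does not apply to integer delays, where the set of delay vectors is finite, or to drifting clocks. Finally, Theorem 2 gives no useful running time, and the complexity of approximating the precision for three responders is left open.

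## Appendix: Proofs

**Proof of Lemma 1.** Fix a protocol. Let $r_d$ be the triggered run in which every message on each channel $e$ takes time $d_e$. We first establish the shifting property:

> $(*)$ If $d\to d'$ is an $X$-move with gain $g$, then $X$ has the same local state at $(r_d,t)$ and at $(r_{d'},t+g)$, for all $t$.

Postpone the history of each ancestor $i$ of $X$ in $r_d$ by $\lambda_i$. The trigger stays in place, and a message on $e=(i,j)\in\mathcal E_X$ now takes time $d_e+\lambda_j-\lambda_i=d'_e$. Ancestors receive messages only from ancestors, so the result is an execution of the ancestors with delays $d'$. That execution is unique, because agents start dormant, the protocol is deterministic, and delays are bounded away from $0$. This proves $(*)$.

(a) Suppose the protocol solves $\varepsilon$-TTR, and let $t_X(d)$ be the response time of $X$ in $r_d$. Take a closed chain whose $j$-th move belongs to $X_j$ and has gain $g_j$. By $(*)$, with indices read cyclically,
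$$t_{X_{j+1}}(d^j)\ \ge\ t_{X_j}(d^j)-\varepsilon\ =\ t_{X_j}(d^{j-1})+g_j-\varepsilon .$$
Summing around the chain shows that its surplus is at most $0$.

(b) Let $f_X(d)$ be the supremum of the surpluses of chains that end at $d$ with an $X$-move. The null move $d\to d$ is such a chain, so $-\varepsilon\le f_X(d)\le S$. Appending a null $Y$-move gives
$$f_Y(d)\ge f_X(d)-\varepsilon.\tag{2}$$
The composition of two $X$-moves is an $X$-move, and the gains add. The reverse of an $X$-move is also an $X$-move. Hence, by altering the last move of a chain,
$$f_X(d')=f_X(d)+g\qquad\text{whenever $d\to d'$ is an $X$-move with gain $g$}.\tag{3}$$

Run the probe protocol. Let $d$ be the vector of probe delays, and let $\tau_i(d)$ be the time at which $i$ sends its probes. The record of $e=(i,j)$ is $\tau_i(d)+d_e-\tau_j(d)$. If $d$ and $d'$ give the same records on $\mathcal E_X$, then $d\to d'$ is an $X$-move with $\lambda_i=\tau_i(d')-\tau_i(d)$. By (3), the number $f_X(d)-\tau_X(d)$ is therefore determined by the records of $X$.

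Let $X$ respond when $T+\varepsilon+f_X(d)-\tau_X(d)$ time units have passed since its first probe arrived. This happens at time $T+\varepsilon+f_X(d)\in[T,\,T+\varepsilon+S]$, when $X$ already has its records. By (2), the responses are within $\varepsilon$ of each other. ∎

**Proof of Theorem 1.** Let $\rho$ be the maximum in the statement, attained at $\Delta$, and let $\bar d$ be the centre of the box of delay vectors. Let $A$ move from $\bar d-\Delta/2$ to $\bar d+\Delta/2$, and let $B$ move back. This closed chain has surplus $\rho-2\varepsilon$. The condition is therefore necessary, by Lemma 1(a).

Conversely, give the vectors that vanish on exact channels the norm with unit ball $\{|\Delta_e|\le w_e\text{ for all }e\}$. On $Z_A\cap Z_B$, the functional $g_A-g_B$ has norm $\rho$. By Hahn–Banach it extends to a functional $\psi$ of the same norm on the whole space.

The functionals $g_A-\psi/2$ on $Z_A$ and $g_B+\psi/2$ on $Z_B$ agree on the intersection. They therefore define a functional $\chi$ on $Z_A+Z_B$. Every move $d\to d'$ has gain at most $\chi(d'-d)+\rho/2$. If $2\varepsilon\ge\rho$, the surplus of a chain is at most $\chi(d^m-d^0)$, which is bounded. Lemma 1(b) applies.

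Finally, $\rho$ is the value of a linear program of polynomial size in $\Delta$ and the two shift vectors. ∎

**Proof of Theorem 2.** Let $G_m$ be the largest total gain of a chain of length $m$, and put $\mu=\inf_{m\ge1}G_m/m\ge0$. Let $\mu'$ be the supremum of the mean gains of closed chains. Lemma 1(a) gives $\mu'\le\varepsilon^*$. If $\varepsilon\ge G_m/m$, cutting a chain into pieces of length $m$ shows that its surplus is bounded. So Lemma 1(b) gives $\varepsilon^*\le\mu$.

To prove $\mu\le\mu'$, fix $0<\theta<1$. Take a chain attaining $G_m$ and shrink it towards the centre of the box by the factor $1-\theta$. Its gain is now at least $(1-\theta)\mu m$.

The first vector minus the last is a bounded element of $\sum_X Z_X$. Using a fixed linear right inverse of the summation map, write it as $\sum_X\Delta_X$, with each $\Delta_X\in Z_X$ bounded independently of $m$. Close the chain in $M$ stages, each applying the moves $\Delta_X/M$ for all $X\in I$.

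The stages begin and end on the segment joining the two endpoints. In each non-exact coordinate $e$, this segment is at distance at least $\theta w_e/2$ from the bounds. So some $M$ independent of $m$ keeps all the new vectors in the box. The closed chain has length $m+M|I|$ and gain at least $(1-\theta)\mu m-O(1)$. Letting $m\to\infty$ and then $\theta\to0$ gives $\mu\le\mu'$.

For each $m$, both $G_m$ and the largest gain of a closed chain of length $m$ are found by solving $|I|^m$ rational linear programs. We thus have computable upper and lower bounds converging to $\varepsilon^*$, and can stop when they are close enough. ∎

**Proof of Lemma 2.** Identify the value of $v$ with the delay of $v^-\to v^+$ minus its lower bound. The ancestors of $X$ are $s$, all agents $v^\pm$, the meters $(X,q)$, and $X$.

(a) In an $X$-move of the network, the two ends of an exact channel in $\mathcal E_X$ have equal shifts. Let $\lambda(q)$ be the shift of the meter $(X,q)$. Then $\lambda(o)=0$ and $\lambda(a_X)=\lambda_X$. The shifts of $v^-$ and $v^+$ are the potentials of the tail and the head of $v$. So we have an $X$-move of the diagram system with the same gain.

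(b) Put $W=\sum_vw_v$. In each move, add constants to the potentials of components not containing $o$, so that all potentials have absolute value at most $W$. This changes neither variables nor gains.

For each $v$, choose a responder $X(v)$ in whose diagram $v$ is held or free. In each $X(v)$-move, add a further constant on the component of $v$. Choose it so that the potential of the tail of $v$ cancels the sum of its tail potentials in the moves since the cyclically preceding $X(v)$-move. There are at most four such moves. Adjustments for different variables do not interact, because each concerns a one-edge component.

The running sum of the tail potentials of $v$, started after an $X(v)$-move, is now periodic and stays in $[-4W,4W]$. All potentials lie in $[-5W,5W]$, and those of the anchors lie in $[-W,W]$.

Give $s\to v^-$ the midpoint of its interval plus this running sum. For $q\ne a_X$, give $(X,q)\to X$ its midpoint plus $\lambda(a_X)-\lambda(q)$ just after an $X$-move, and its midpoint at all other positions. These delays are legal because $\Omega\ge12W$.

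Just before an $X$-move, each such channel $(X,q)\to X$ is at its midpoint, since $X$ never moves twice in succession. Its return to the midpoint is allowed, since it does not belong to $\mathcal E_Y$ for $Y\ne X$. Each step is therefore a move of the network, with shifts as in (a). ∎

**Proof of Lemma 3.** Read words as integers in a fixed base, using nonzero digits for the letters. Distinct words then have distinct values. If $u,u'$ have values $x,x'$, put
$$\phi(u,u')=(1,\ x,\ x',\ x^2,\ xx',\ x'^2,\ 0)\in\mathbb R^7 .$$
Appending a tile changes $x$ and $x'$ by fixed affine maps. Let $\mathbf e$ be the seventh unit vector. There are thus fixed integer matrices $M_1,\dots,M_{k+1}$, all annihilating $\mathbf e$, with
$$M_i\,\phi(u,u')=\phi(uu_i,u'u'_i)\quad(i\le k),\qquad M_{k+1}\,\phi(u,u')=\bigl(1-2(x-x')^2\bigr)\mathbf e .$$
The last coefficient is positive exactly when $u=u'$.

A point $p=(r;\mathbf x_1,\dots,\mathbf x_{k+2})$ consists of an output $r$ and $k+2$ slots in $\mathbb R^7$. Define
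$$\begin{aligned}
F_0(p)&=\gamma\,(0;\ \mathbf x_2,\dots,\mathbf x_{k+2},0),\\
F_1(p)&=\gamma\,\bigl((\mathbf x_1)_7;\ M_1\mathbf x_1,\dots,M_{k+1}\mathbf x_1,0\bigr)+\gamma'\,\bigl(0;\ 0,\dots,0,\phi(u_0,u'_0)\bigr),\\
F_2(p)&=p/2 .
\end{aligned}$$
The positive rationals $\gamma$ and $\gamma'$ are chosen small enough to give the norm bounds. Only $\gamma'$ depends on the input.

(a) By induction, after $m$ steps each slot is a nonnegative multiple of $\phi(u,u')$ or of $M_{k+1}\phi(u,u')$, where $(u,u')$ extends the input by at most $m$ tiles. A positive output originates in a slot with a positive seventh coordinate, which requires $u=u'$.

(b) To *select* $j$, apply $F_0$ exactly $j-1$ times and then apply $F_1$. Given a match $i_1,\dots,i_m$, start at $0$ and apply $F_1$. Then select $k+2,i_1,\dots,i_m,k+1$ in this order. The outputs are zero until the last selection ends with a positive one. Applying $F_0$ another $k+2$ times returns to $0$. Inserting $F_2$ twice after every step only rescales slots and outputs by positive factors. ∎

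**Proof of Lemma 4.** Let the name of a vertex of $D_B$ or $D_C$ stand for the sum of its potentials over the round's $B$-moves or $C$-moves, respectively. Constants in $O(\cdot)$ are independent of $N$ and of the input.

An $A$-move with loss $\ell'$ lowers every driver by $1-\ell'$. So every driver is at least $1-\ell'$ before that move and at most $\ell'$ after it. During the round, each driver therefore changes by an amount in $[1-\ell,1]$. Hence
$$b_1\le1,\qquad b_2\ge2-2\ell,\qquad c\ge J-J\ell.\tag{4}$$

By the definition of loss, $|\alpha-\sigma_B|\le\ell$ and $|a_C-\sigma_C|\le\ell$. No variable can rise by more than its range, so the two counters give
$$(b_2-\beta)+a_C\le2,\qquad \beta+(c-a_C)\le J .$$
With (4), this yields $a_C-2\ell\le\beta\le a_C+J\ell$. Thus $(\alpha,\beta)=\sigma+O(\ell)$.

Consider an inequality of $\mathcal S$, and let $\nu=\sum_{y:\,\kappa_y<0}|\kappa_y|$. The $B$-moves change its terms and slack by a total of $\sum_y\kappa_yy+\nu b_2$. The $C$-moves change them by a total of $c$, since they form a path from $o$ to $c$. By (1), their ranges sum to $2\nu+J+\kappa_0$. Using (4), we get
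$$\sum_y\kappa_y\,y\ \le\ \kappa_0+(2\nu+J)\ell .$$
The inequality $Nz-\zeta\le0$ has $\nu=1$, and no other inequality involves $N$. So all of $\mathcal S$ holds up to $O(\ell)$.

In particular, the integers $\sigma_B,\sigma_C$ are within $O(\ell)$ of $[1,2]$. If $\Gamma$ is large enough and $\Gamma\ell\le1/25$, they lie in $\{1,2\}$. Then $\operatorname{dist}_\sigma(\alpha,\beta)=O(\ell)$, so the unknowns satisfy $(Q_\sigma)$ up to $O(\ell)$.

A register with unknown $y$ actually changes by $y-b_1\ge y-1$, so the lower bounds in $(Q_\sigma)$ also apply to the actual changes. The purse changes by $z$, and $Nz\le\zeta+O(\ell)$. Taking $\Gamma$ large enough proves the lemma. ∎

**Proof of Lemma 5.** Take a chain of length at most $m$, and let $\mathcal L$ be the sum of the losses of its moves. If it has no $A$-move, its surplus is $-\mathcal L\le0$. Otherwise, let $z_t$ be the change of the purse in round $t$, and let $\eta_t$ be $\Gamma$ times the loss of that round. Each move is counted in at most two rounds, so
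$$\sum_t\eta_t\le2\Gamma\mathcal L.\tag{5}$$

The gain of an $A$-move is $1$, minus its loss, minus the change of the purse. From just before the first $A$-move to just after the last, the purse falls by at most $1/N$. Hence
$$\text{surplus}\ \le\ -\mathcal L+\frac1N+\sum_tz_t.\tag{6}$$

Call a round *good* if $\eta_t\le1/25$, and *bad* otherwise. Every round satisfies $Nz_t\le1$. We claim that every maximal stretch of consecutive good rounds satisfies
$$\sum Nz_t\le2+5\sum\eta_t .\tag{7}$$
This is clear for at most two rounds, so consider a longer stretch. Lemma 4 gives each of its rounds a phase, a map $F^{(t)}$ and a point $p_t$. Both $p_t$ and $F^{(t)}(p_t)$ have norm at most $1/12+\eta_t$. A good round of phase $i$ therefore raises every register outside bank $i$ by at least
$$\tfrac12-\tfrac1{12}-\tfrac2{25}>\tfrac13 .$$

Registers are held by $A$. If three consecutive good rounds omitted a phase, the registers of the corresponding bank would rise by more than $1$. Thus any three consecutive phases are distinct. It follows that the phase changes by $+1$ throughout the stretch, or by $-1$ throughout.

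Number the rounds of the stretch $1,2,\dots$ in the direction of increasing phase, which may be the reverse of their order in the chain. If round $t$ has phase $i$, then rounds $t$ and $t+1$ together raise the registers of bank $i-1$ by at least
$$1\pm\bigl(F^{(t)}(p_t)-p_{t+1}\bigr)-\eta_t-\eta_{t+1}.$$
These two rounds are adjacent, whichever comes first, so the rise is at most $1$. Therefore
$$\|p_{t+1}-F^{(t)}(p_t)\|\le\eta_t+\eta_{t+1}.$$

Define an orbit by $\hat p_1=0$ and $\hat p_{t+1}=F^{(t)}(\hat p_t)$. It has fewer than $m$ steps, so its outputs are nonpositive by Lemma 3(a). The errors $x_t=\|p_t-\hat p_t\|$ satisfy
$$x_1\le\tfrac12,\qquad x_{t+1}\le\tfrac12x_t+\eta_t+\eta_{t+1}.$$
Summing gives $\sum x_t\le1+4\sum\eta_t$. Also $Nz_t\le\operatorname{out}(p_t)+\eta_t\le x_t+\eta_t$. This proves (7).

Suppose the chain has $j$ bad rounds. There are at most $j+1$ stretches, and $j\le25\sum_{\text{bad}}\eta_t$. By (7) and (5),
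$$N\sum_tz_t\ \le\ 2(j+1)+j+5\sum_{\text{good}}\eta_t\ \le\ 2+75\sum_t\eta_t\ \le\ 2+N\mathcal L .$$
By (6), the surplus is at most $3/N\le1$. ∎

**Proof of Lemma 6.** Take the orbit of Lemma 3(b). The norm bounds of that lemma keep all its points at norm at most $1/12$. We simulate each step by a round followed by an $A$-move, using phases $0,1,2$ in each block.

Consider a step $p\mapsto F(p)$ with phase $i$ and corresponding shape $\sigma$. We maintain the following invariant before its round:

- bank $i$ is identically $1$;
- bank $i+1$ holds $\frac12\pm p$;
- bank $i-1$ and all other variables are $0$.

Assign the unknowns by
$$(\alpha,\beta)=\sigma,\quad \xi_i^\pm=-1,\quad \xi_{i+1}^\pm=\tfrac12\mp p,\quad \xi_{i-1}^\pm=\tfrac12\pm F(p),\quad \zeta=\operatorname{out}(p),\quad z=\zeta/N .$$
Every unknown $y$ lies in $[0,\bar y]$. The system $\mathcal S$ holds, since $(Q_\sigma)$ holds and the inequalities of the other shapes are relaxed by at least $H$.

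Use these values, together with $b_1=1$ and $b_2=2$, as total potentials in $D_B$. In $D_C$, take $a_C=\sigma_C$ and an increase of $1$ along each driver, so that $c=J$.

It remains to choose the increases along the path of each inequality in $D_C$. Each variable on that path receives from $B$ a nonnegative amount no larger than its range. The unused parts of their ranges sum to
$$J+\kappa_0-\sum_y\kappa_y\,y\ \ge\ J .$$
We can therefore choose nonnegative increases that sum to $J$ and fit within these unused parts.

Perform the intended round of shape $\sigma$. Each $B$-move uses the fraction $1/\sigma_B$ of the total potentials in $D_B$, and each $C$-move uses the fraction $1/\sigma_C$ of those in $D_C$. Every move has gain $1$. It raises its gauge from $0$ to $1$, and the next move, in which that gauge is free, resets it.

The registers move along the segment between their old and new values, both of which are legal. Every remaining variable rises monotonically from $0$ to at most its range. In particular, the counters end at $(2-\sigma_C)+\sigma_C=2$ and $\sigma_C+(J-\sigma_C)=J$. So all the moves are legal.

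Finish with an $A$-move having $\lambda(h)=1$ and $\lambda(a_A)=1+z$. It empties the drivers and the purse, and we let it reset its free variables to $0$. The invariant now holds for phase $i+1$ and the point $F(p)$.

The round and the $A$-move together have surplus $\operatorname{out}(p)/N$. The orbit returns to $0$ at phase $0$, so the chain is closed, and its total surplus is positive. It is regular by inspection of the four intended rounds. ∎

**Proof of Theorem 3.** The numbers $n,H,J,\Gamma,N$ and the three diagrams do not depend on the input. Only the ranges of slack variables do, and these are computable and uniformly bounded. Fix one $\Omega$ that serves for all inputs, and put $\Lambda=4\Omega+2$. The network of the system then has a fixed acyclic graph and computable rational bounds.

If there is no match, Lemmas 5 and 2(a) bound the surplus of every chain by $1$. By Lemma 1(b), $1$-TTR is solvable, and so $\varepsilon^*\le1$.

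If there is a match, Lemmas 6 and 2(b) give a closed chain with mean gain greater than $1$. By Lemma 1(a), $\varepsilon^*>1$ and $1$-TTR is unsolvable.

Both solvability and the condition $\varepsilon^*\le1$ are therefore $\Pi^0_1$-hard. In particular, the solvable instances are not recursively enumerable. By Theorem 2, the condition $\varepsilon^*>1$ is semidecidable, so $\varepsilon^*\le1$ belongs to $\Pi^0_1$. ∎

**Proof of Theorem 4.** Take the networks just constructed, add the reverse of every channel with the same bounds, and put $D=5\Lambda$.

Suppose there is no match. In the original network, every path from $s$ to a responder has at most four channels, each of width at most $\Omega$. We may therefore take $T=4\Lambda+4\Omega$. The protocol of Lemma 1(b), which ignores the added channels, responds by time $T+2=D$.

Conversely, suppose a protocol for the two-way network solves the task by time $D$. Run it in the original network, discarding messages on the added channels and suppressing any repeated response. Compare a run with a two-way run having the same delays for corresponding messages.

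In the two-way run, an agent at level $j$ is dormant before time $j\Lambda$. Hence no message on an added channel reaches level $j$ before time $(j+2)\Lambda$. A message on an original channel that reaches level $j$ before that time left its sender, at some level $i<j$, before time $(i+2)\Lambda$. By induction on $j$, an agent at level $j$ has the same history in both runs before time $(j+2)\Lambda$.

The responders thus behave identically before time $6\Lambda>D$. So $1$-TTR is solvable in the original network, and there is no match. ∎

**Proof of Theorem 5.** Choose an input that has a match, but none with at most $f(b)$ tiles, where $b$ is the description length of its network. Such an input exists, since otherwise a bounded search would decide the correspondence problem. Take $T=4\Lambda+4\Omega$ as above.

(1) Suppose the formula fails for some $m\le f(b)$. Then there are points $(r_0,t_0),\dots,(r_m,t_m)$ and responders $X_1,\dots,X_m$ such that:

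- $r_0$ is triggered and $t_0=T+1$;
- $X_j$ has the same state at $(r_{j-1},t_{j-1}+1)$ and at $(r_j,t_j)$;
- $\mathsf{occurred}$ is false at $(r_m,t_m)$.

We show by induction that every $r_j$ is triggered and $t_j\ge T$, which is a contradiction. Assume this for all indices below $j$. Then $X_j$ holds all its records at $(r_{j-1},t_{j-1}+1)$. So $r_j$ is triggered and gives $X_j$ the same records.

Write $d^j$ for the probe delays in $r_j$. As in Lemma 1(b), $d^j\to d^{j-1}$ is an $X_j$-move. The time since the first probe arrived at $X_j$ is the same at both points, so the gain is $t_{j-1}+1-t_j$. The chain $d^j\to\cdots\to d^0$ therefore has surplus $t_0-t_j$. By Lemmas 2(a) and 5 this is at most $1$, and hence $t_j\ge T$.

(2) By Lemmas 6 and 2(b), there is a closed chain $d^0\to\cdots\to d^m=d^0$ with surplus $S>0$. Let its $j$-th move belong to $X_j$ and have gain $g_j$. By $(*)$, under any protocol, $X_j$ has the same state at $(r_{d^j},t+1)$ and at $(r_{d^{j-1}},t+1-g_j)$.

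Following the chain backwards once shows that if $(E^1)^m\varphi$ holds at $(r_{d^0},t)$, then $\varphi$ holds at $(r_{d^0},t-S)$. For any $t$, choose a positive integer $j$ with $jS>t$. The trigger has not occurred at time $t-jS$, so $(E^1)^{jm}\,\mathsf{occurred}$ fails at $(r_{d^0},t)$. ∎
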